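\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\gt}{\widetilde{g}}

\title{Generalized Policy Elimination: a short proof of the regret bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bibaut, Chambaz and van der Laan (2020) bounded the regret of their Generalized
Policy Elimination (GPE) algorithm against policy classes of polynomial
entropy. Their argument passes through a martingale maximal inequality obtained
by adaptive chaining. We give a short, self-contained proof for the same
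algorithm with the same tuning. We cut each policy into nonnegative layers. On
such layers the variance can be charged to a linear functional, so the bounds
for the layers simply add up. The only probabilistic tools are Markov's
inequality and the union bound.

We also restore a normalizing factor that is missing from the explicit form of
the original bound and does not affect its rates. With another tuning, the same
proof gives a better exponent for non-integrable entropy.
\end{abstract}

\section{Introduction}

A contextual bandit learner repeatedly sees a context, picks one of $K$
actions, and is told the reward of that action alone. Its regret is its
shortfall relative to the best policy in a class $\F$. When $\F$ is
nonparametric, regret bounds are expressed through the covering number
$N(\eta,\F,\|\cdot\|_\infty)$, the least number of uniform balls of radius
$\eta$ whose union contains $\F$.

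Suppose that $\log N(\eta,\F,\|\cdot\|_\infty)=O(\eta^{-p})$. The main theorem
of \citet{bcl}, henceforth BCL, states that the regret of GPE after $t$ rounds
is, up to logarithmic factors, $O(\sqrt t)$ if $p<1$ and $O(t^{1-1/(2p)})$ if
$p>1$. The difficulty is to control importance sampling (IS) estimators
uniformly over $\F$ when the weights are chosen adaptively and grow with $t$.
This article gives an elementary way to do so.

\subsection{Previous work}

\paragraph{Policy elimination.}
The algorithm goes back to \citet{dudik}, who treated finite classes. Our
closing induction is theirs. They also compared empirical and true IS ratios up
to a multiplicative constant, and Lemma~\ref{lem:design} is a comparison of
that kind.

\paragraph{Maximal inequalities.}
BCL prove their maximal inequality (their Appendix B.2) by the adaptive version
\citep{ossiander} of the chaining method of \citet{dudley}, following
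\citet{vdg} and \citet{vh}. We keep two of their ideas: approximating policies
from below by nonnegative functions, and bounding a second moment by a supremum
norm times an IS ratio. The later inequality of \citet{bibaut21} also uses
adaptive chaining, and it scales with the worst-case weights rather than the IS
ratio. \citet{girard} obtain a self-normalized inequality for clipped weights,
which they apply to another algorithm under other assumptions. We know of no
earlier alternative proof of the theorem of BCL.

\paragraph{Linear corrections of IS estimators.}
Paying for variance by a term linear in the inverse propensities is the idea
behind Exp3.P \citep{auer} and the penalty of \citet{wang}. Adding a constant
to the propensity is the implicit exploration device of \citet{kocak} and
\citet{neu}. Our functional $B_t$ is a variant of the smoothed coverage term of
\citet{gnp}, who also treat the two tails of the estimator separately, for
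finite classes and in PAC-Bayesian form. Here the smoothing occurs only in the
analysis. Subtracting a variance term before taking a supremum is familiar from
offset processes \citep{lrs}.

\subsection{Our contributions}

\paragraph{Primary contribution.}
We prove the regret theorem of BCL from one three-line tail bound. The key step
is Lemma~\ref{lem:lower}. Shifting the centers of ordinary covers downward
makes the successive approximations of a policy increase. The increments are
then nonnegative and sum to at most the policy, so their linear variance terms
sum to at most that of the policy.

\paragraph{Comparison to previous work.}
The proof of BCL stops each chain at a random depth, tunes a truncation level
at each scale, and bounds roots, links and tips separately. It also imports a
maximal inequality from \citet{vh}, a second chaining theorem from
\citet{massart} for the IS ratios, and the Bernstein and Azuma--Hoeffding
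inequalities. We need none of these. Our proof has one deterministic
telescoping sum, and handles the IS ratios with a single cover.

\paragraph{Secondary contributions.}
The IS ratio lemma of BCL (their Appendix C.2) is proved for a fixed design,
whereas the design of GPE depends on the observed contexts.
Lemma~\ref{lem:design} allows for this dependence. We also correct a factor
$K$ in the explicit bound (Proposition~\ref{prop:K}), and improve the rates by
retuning (Corollary~\ref{cor}).

\subsection{Setting}

The contexts $W_1,W_2,\dots$ are independent copies of a random variable $W$.
In round $t$ the learner sees $W_t$, plays $A_t\in[K]\doteq\{1,\dots,K\}$, with
$K\ge2$, and collects $Y_t\in[0,1]$. Given the past and $(A_t,W_t)$, the mean
of $Y_t$ is $r(A_t,W_t)$ for a fixed function $r$. We write $F_t$ for the
history after round $t$, and $E_t$ for the expectation given $F_t$.

A policy is a measurable function $f(a,w)\ge0$ with $\sum_af(a,w)=1$. Its value
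is $\V(f)\doteq E\sum_af(a,W)r(a,W)$. For any bounded function $h(a,w)$, let
\[
  \mu(h)\doteq\frac1K\,E\sum_{a\in[K]}h(a,W),
  \qquad R(h)\doteq\mu\big((1-r)h\big),
\]
the expectation being over $W$ only. This $R$ is the risk used by BCL. Every
policy satisfies
\begin{equation}\label{eq:value}
  \mu(f)=1/K,\qquad \V(f)=1-KR(f).
\end{equation}

\section{Generalized Policy Elimination}

Let $g_\tau$ be the policy played in round $\tau$, also called the design. The
IS estimator of the risk is
\[
  \Rh_t(h)\doteq\frac1{Kt}\sum_{\tau=1}^tZ_\tau(h),
  \qquad
  Z_\tau(h)\doteq\frac{h(A_\tau,W_\tau)(1-Y_\tau)}{g_\tau(A_\tau,W_\tau)}.
\]

\paragraph{Algorithm 1 (GPE).}
The inputs are a policy class $\F_1\doteq\F$, exploration rates $(\delta_t)$
and thresholds $(x_t)$. In each round $t\ge1$:
\begin{enumerate}
\item Using $F_{t-1}$ only, pick $\gt_t\in\F_t$ such that
  $g_t\doteq\delta_t/K+(1-\delta_t)\gt_t$ satisfies
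  \begin{equation}\label{eq:design}
    \sum_{\tau<t}\sum_{a\in[K]}\frac{f(a,W_\tau)}{g_t(a,W_\tau)}\le2K(t-1)
    \qquad\text{for all }f\in\F_t.
  \end{equation}
\item Draw $A_t$ from $g_t(\cdot,W_t)$ and observe $Y_t$.
\item Set $\F_{t+1}\doteq\{f\in\F_t:\Rh_t(f)\le\inf_{\F_t}\Rh_t+x_t\}$.
\end{enumerate}
The results below hold for every run of this algorithm. Step 1 is always
feasible when $\F$ is compact and convex (Proposition~\ref{prop:feasible}).

\subsection{Regret analysis}

\begin{assumption}[Entropy condition]\label{ass}
There are constants $c,p>0$ with
$\log N(\eta,\F,\|\cdot\|_\infty)\le c\eta^{-p}$ for every $\eta>0$.
\end{assumption}

As in Appendix B of BCL, the norm is the uniform norm. Since $c$ can always be
enlarged, we take $c\ge1$. Like BCL, we consider $p\ne1$ and let $f^*$ be a
minimizer of $R$ over $\F$. Their statement is void for $\epsilon>1/7$, so we
fix $\epsilon\in(0,1/7]$ and put $L_t\doteq\log(t(t+1)/\epsilon)\ge2$. Their
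tuning is
\begin{align*}
  \delta_t&\doteq t^{-(\frac12\wedge\frac1{2p})},\\
  v_t&\doteq2K+\delta_t^{-1}\Big\{c_1't^{-(\frac12\wedge\frac1p)}
      +32\sqrt{L_t/t}+16(\log2+L_t)/t\Big\},\\
  x_t&\doteq\sqrt{v_t}\,\Big\{c_1\delta_t+(37+2\sqrt{v_t})\sqrt{L_t/t}
      +(3\log2+5L_t)/(t\delta_t)\Big\}.
\end{align*}
Here, with $q\doteq|p-1|$, the constant $c_1$ equals $127\sqrt c/q$ if $p<1$
and $1+127\sqrt c\,2^{q/2}/q$ if $p>1$. The value of the constant $c_1'\ge0$
will not matter. From $4\le v_t=O(L_t)$ and $\delta_t\ge t^{-1/2}$ we get
\begin{equation}\label{eq:x}
  2c_1\delta_t+74\sqrt{L_t/t}+\frac{2L_t}{t\delta_t}
  \;\le\;x_t\;=\;O\big(\delta_tL_t^{3/2}\big),
\end{equation}
where $O(\cdot)$ hides constants depending only on $c$, $p$ and $K$. We use
nothing else about $x_t$. The slightly different thresholds in Appendix C.1 of
BCL satisfy \eqref{eq:x} too.

\begin{theorem}[High probability regret bound]\label{thm}
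Under Assumption~\ref{ass}, with probability at least $1-4\epsilon$,
Algorithm~1 satisfies, for all $t\ge1$,
\[
  \sum_{\tau=1}^t\big(\V(f^*)-Y_\tau\big)
  \le2K\sum_{\tau=1}^tx_\tau+\sum_{\tau=1}^t\delta_\tau
  =\begin{cases}
    O\big(\sqrt t\,\log^{3/2}(t/\epsilon)\big)&\text{if }p\in(0,1),\\[3pt]
    O\big(t^{\frac{p-1/2}{p}}\log^{3/2}(t/\epsilon)\big)&\text{if }p>1.
  \end{cases}
\]
\end{theorem}

Theorem 1 of BCL has the same rates, probability $1-7\epsilon$, and the
explicit bound $\sqrt{t\log(1/\epsilon)}+2\sum x_\tau+\sum\delta_\tau$. We do
not need its first term. In its second term the factor $K$ has to be restored,
because $x_\tau$ is a threshold on risks, and by \eqref{eq:value} a gap in
value is $K$ times the gap in risk. Proposition~\ref{prop:K} shows that the
inequality is false without this factor.

The proof rests on three inequalities. They involve a radius
$\gamma_t\le x_t/100$ and a linear functional $B_t$, both defined in
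Appendix~\ref{app:notation}. With high probability:
\begin{enumerate}
\item $R(f)-\Rh_t(f)\le B_t(f)+21\gamma_t$ for all $f\in\F$
  (Lemma~\ref{lem:lower});
\item $B_t(f)\le20\gamma_t$ for all $f\in\F_t$ (from Lemma~\ref{lem:design});
\item $\Rh_t(f^*)-R(f^*)\le2B_t(f^*)+2L_t/(t\delta_t)$
  (Lemma~\ref{lem:upper}).
\end{enumerate}
Together they show that $f^*$ is never eliminated and that every policy in
$\F_{t+1}$ has excess risk at most $2x_t$. The argument also allows smaller
thresholds.

\begin{corollary}[A sharper tuning]\label{cor}
Under Assumption~\ref{ass} with $p\neq1$, run Algorithm~1 with
$\delta_t=t^{-(\frac12\wedge\frac1{p+1})}$ and
$x_t=100(C\delta_t+\sqrt{L_t/t})+2L_t/(t\delta_t)$, where $C=C(c,p)$ is large
enough. With probability at least $1-4\epsilon$, for all $t\ge1$, the regret is
$O\big(t^{\frac12\vee\frac p{p+1}}\log(t/\epsilon)\big)$.
\end{corollary}

For $p>1$ we have $p/(p+1)<(p-1/2)/p$. For $p>2$, the exponent $p/(p+1)$ was
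already attained by \citet{fk} and by the $\varepsilon$-greedy algorithm of
BCL.

\section{Conclusion}

Policy elimination needs a uniform bound on only one tail of the IS estimator:
no policy should look much better than it is. Large weights cannot hurt this
tail as long as the functions being estimated are nonnegative. A chain with
nonnegative increments preserves this property at every scale, which is why no
truncation is needed. We make no claim that Corollary~\ref{cor} is optimal for
$p>1$.

\appendix

\section{Notation}\label{app:notation}

\paragraph{The linear functional.}
Let
\[
  \gamma_t\doteq\frac{c_1\delta_t+37\sqrt{L_t/t}}{50},\qquad
  \kappa_t\doteq\frac{\gamma_t}{g_t+\gamma_t},\qquad
  B_t(h)\doteq\frac1t\sum_{\tau=1}^t\mu(\kappa_\tau h).
\]
When a function of $(a,w)$ appears in a random variable of round $\tau$, it is
evaluated at $(A_\tau,W_\tau)$. For a bounded function $h$ determined by
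$F_{\tau-1}$, averaging over $A_\tau\sim g_\tau(\cdot,W_\tau)$ gives
\begin{equation}\label{eq:IS}
  E_{\tau-1}[h/g_\tau]=K\mu(h),\qquad E_{\tau-1}[Z_\tau(h)]=KR(h).
\end{equation}

\paragraph{Layers.}
For each $\eta>0$, fix an $(\eta/4)$-cover of $\F$ with at most $e^{H(\eta)}$
centers, where $H(\eta)\doteq c(4/\eta)^p$. For $f\in\F$, take a center $f'$
within $\eta/4$ of $f$ and put $f_\eta\doteq(f'-3\eta/4)_+$. There are at most
$e^{H(\eta)}$ functions $f_\eta$, and
\begin{equation}\label{eq:layers}
  (f-\eta)_+\le f_\eta\le(f-\eta/2)_+,
  \qquad\text{hence}\qquad
  0\le f_\eta-f_{2\eta}\le2\eta .
\end{equation}
In particular $f_\eta=0$ for $\eta\ge2$. In round $t$ we use the scales
$D_t\doteq\{\gamma_t,2\gamma_t,4\gamma_t,\dots\}\cap(0,2)$, whose sum is less
than $4$.

\paragraph{The radius.}
The tuning enters the proof through the following numerical facts, which are
checked in Appendix~\ref{app:constants}:
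\begin{align}
  &\gamma_t\text{ is nonincreasing},\qquad
   \textstyle\sum_{\tau\le t}\gamma_\tau\le2t\gamma_t,\qquad
   \gamma_t\ge2\delta_t\ge2/\sqrt t,\tag{P1}\label{P1}\\
  &L_t\le Kt\gamma_t^2,\tag{P2}\label{P2}\\
  &\textstyle\sum_{\eta\in D_t}\eta H(\eta)\le Kt\gamma_t^2
   \quad\text{whenever }\gamma_t<1/20,\tag{P3}\label{P3}\\
  &x_t\ge100\gamma_t+2L_t/(t\delta_t).\tag{P4}\label{P4}
\end{align}

\section{Maximal inequalities}

\subsection{The basic tail bound}

\begin{lemma}\label{lem:tail}
Let $X_1,\dots,X_n$ be adapted to $(F_\tau)$, with $X_\tau\ge-1/2$, and let
$u>0$. With probability at least $1-e^{-u}$,
\[
  \sum_{\tau=1}^nE_{\tau-1}\Big[\frac{X_\tau}{1+X_\tau}\Big]
  \le\sum_{\tau=1}^nX_\tau+u .
\]
\end{lemma}

\begin{proof}
This is the usual exponential moment argument. Let $m_\tau$ be the $\tau$-th
term on the left. Since $e^{-x}\le1/(1+x)=1-x/(1+x)$ for $x>-1$, we have
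$E_{\tau-1}e^{-X_\tau}\le1-m_\tau\le e^{-m_\tau}$. Hence
$E\exp\sum_\tau(m_\tau-X_\tau)\le1$, and Markov's inequality concludes.
\end{proof}

\subsection{Maximal inequality for the risk}

\begin{lemma}\label{lem:lower}
Fix $t\ge1$. With probability at least $1-e^{-L_t}$, every $f\in\F$ satisfies
\[
  R(f)-\Rh_t(f)\le B_t(f)+21\gamma_t .
\]
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_t$. As $R(f)\le1/2$, we may assume $\gamma<1/20$. We must
bound the \emph{linear} functional $\Phi\doteq R-B_t-\Rh_t$ on $\F$.

\emph{One function.} Fix $h$ with $0\le h\le1$ and let
$X_\tau=\gamma Z_\tau(h)$. Then $0\le X_\tau\le\gamma_\tau/g_\tau$, so
$1/(1+X_\tau)\ge1-\kappa_\tau$ and
\[
  \frac{X_\tau}{1+X_\tau}\ge\gamma\Big(Z_\tau(h)-\frac{\kappa_\tau h}{g_\tau}\Big).
\]
By \eqref{eq:IS} and Lemma~\ref{lem:tail},
\begin{equation}\label{eq:one}
  \Phi(h)\le\frac u{Kt\gamma}\quad\text{with probability at least }1-e^{-u}.
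\end{equation}

\emph{Adding the layers.} For each $\eta\in D_t$ there are at most
$e^{2H(\eta)}$ functions $h=(f_\eta-f_{2\eta})/(2\eta)$, and they take values
in $[0,1]$ by \eqref{eq:layers}. Apply \eqref{eq:one} to each of them with
$u=2H(\eta)+2L_t$. The total failure probability is at most
$|D_t|e^{-2L_t}\le e^{-L_t}$, because $|D_t|\le4/\gamma\le2\sqrt t\le e^{L_t}$.
Outside the failure event, for every $f\in\F$,
\[
  \Phi(f_\gamma)=\sum_{\eta\in D_t}\Phi(f_\eta-f_{2\eta})
  \le\frac4{Kt\gamma}\sum_{\eta\in D_t}\eta\,\big(H(\eta)+L_t\big)
  \le4\gamma+16\gamma,
\]
by \eqref{P3} and \eqref{P2}. Finally $0\le f-f_\gamma\le\gamma$, so
$\Phi(f-f_\gamma)\le R(f-f_\gamma)\le\gamma$.
\end{proof}

\subsection{Maximal inequality for the IS ratios}

\begin{lemma}\label{lem:design}
Fix $t\ge1$. With probability at least $1-e^{-L_t}$, every $f\in\F_t$ satisfies
$\mu(\kappa_tf)\le10\gamma_t$.
\end{lemma}

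\begin{proof}
Write $\gamma=\gamma_t$. As $\mu(\kappa_tf)\le1/2$, we may assume
$\gamma<1/20$. For $f,\pi\in\F$, let
\[
  \phi_{f,\pi}(w)\doteq\sum_{a\in[K]}
  \frac{\gamma f_\gamma(a,w)}{\delta_t/K+(1-\delta_t)\pi_\gamma(a,w)+\gamma}
  \in[0,1].
\]
This is a deterministic family of at most $e^{2H(\gamma)}$ functions. Apply
Lemma~\ref{lem:tail} to each member $\phi$, with $X_\tau=\phi(W_\tau)$,
$n=t-1$ and $u=2H(\gamma)+L_t$. Since $x/(1+x)\ge x/2$ on $[0,1]$, with
probability at least $1-e^{-L_t}$ all members satisfy
\begin{equation}\label{eq:phi}
  tE\phi(W)\le1+2\sum_{\tau<t}\phi(W_\tau)+4H(\gamma)+2L_t
  \le2\sum_{\tau<t}\phi(W_\tau)+5Kt\gamma .
\end{equation}
The last step uses $H(\gamma)\le Kt\gamma$, from the first term in \eqref{P3},
and $1+2L_t\le3Kt\gamma^2\le Kt\gamma$.

Now take $f\in\F_t$ and $\pi=\gt_t$. By \eqref{eq:layers}, the denominator in
$\phi_{f,\pi}$ lies between $g_t$ and $g_t+\gamma$, and
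$f-\gamma\le f_\gamma\le f$. Therefore, at every $w$,
\[
  \sum_a\kappa_tf-K\gamma\;\le\;\phi_{f,\pi}\;\le\;\gamma\sum_a\frac f{g_t}.
\]
The upper bound, \eqref{eq:design} and \eqref{eq:phi} give
$E\phi_{f,\pi}(W)\le9K\gamma$, the expectation being over $W$ only. The lower
bound then gives $K\mu(\kappa_tf)\le10K\gamma$.
\end{proof}

\section{Regret analysis of the policy elimination algorithm}

\subsection{Verification of (P1)--(P4)}\label{app:constants}

The sequence $L_t/t$ is nonincreasing, since
$L_{t+1}-L_t=\log(1+2/t)\le L_t/t$. Hence so is $\gamma_t$. The sequence
$\sqrt t\,\gamma_t$ is nondecreasing, so
$\sum_{\tau\le t}\gamma_\tau\le\sqrt t\,\gamma_t\sum_{\tau\le t}\tau^{-1/2}\le2t\gamma_t$.
As $c\ge1$ and $2^{q/2}\ge0.9q$, we have $c_1\ge100$. This proves \eqref{P1}.
Next, \eqref{P2} holds because $2(37/50)^2>1$, and \eqref{P4} restates the
inequality in \eqref{eq:x}.

For \eqref{P3}, sum the geometric series and use $2^q-1\ge2q/3$:
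\begin{equation}\label{eq:geom}
  \sum_{\eta\in D_t}\eta H(\eta)=4c\sum_{\eta\in D_t}(\eta/4)^{1-p}
  \le\frac{6c}q\times
  \begin{cases}1&\text{if }p<1,\\(8/\gamma_t)^q&\text{if }p>1.\end{cases}
\end{equation}
The last factor is at most $t\delta_t^2$. For $p<1$ the two are equal. For
$p>1$ we have $t\delta_t^2=\delta_t^{-2q}$, and $2\delta_t\le\gamma_t<1/20$
gives $8/\gamma_t\le4/\delta_t\le\delta_t^{-2}$. In both cases
$c_1^2\ge127^2c/q$, so
$Kt\gamma_t^2\ge2(c_1/50)^2t\delta_t^2\ge(6c/q)\,t\delta_t^2$, as required.

\subsection{Proofs}

The other tail of the estimator is needed for $f^*$ alone.

\begin{lemma}\label{lem:upper}
Fix $t\ge1$. With probability at least $1-e^{-L_t}$,
\[
  \Rh_t(f^*)-R(f^*)\le2B_t(f^*)+\frac{2L_t}{t\delta_t}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\delta_t/(2K)$ and $X_\tau=-\lambda Z_\tau(f^*)$ for $\tau\le t$.
Since $2\lambda\le g_\tau\wedge\gamma_\tau$, we have $X_\tau\ge-1/2$ and
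$\lambda/g_\tau\le\kappa_\tau$. Thus
\[
  \frac{X_\tau}{1+X_\tau}\ge X_\tau-2X_\tau^2
  \ge-\lambda\Big(Z_\tau(f^*)+\frac{2\kappa_\tau f^*}{g_\tau}\Big).
\]
Apply \eqref{eq:IS} and Lemma~\ref{lem:tail} with $u=L_t$, and divide by
$Kt\lambda=t\delta_t/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
\emph{The good event.} Apply Lemma~\ref{lem:tail} to $X_\tau=\gamma_tY_\tau$,
for which $X_\tau/(1+X_\tau)\ge X_\tau-\gamma_t^2$. With probability at least
$1-e^{-L_t}$,
\begin{equation}\label{eq:noise}
  \sum_{\tau=1}^t\big(\V(g_\tau)-Y_\tau\big)
  \le t\gamma_t+\frac{L_t}{\gamma_t}\le2Kt\gamma_t
  \le2K\sum_{\tau=1}^t\gamma_\tau .
\end{equation}
Since $\sum_te^{-L_t}=\epsilon$, with probability at least $1-4\epsilon$ the
bound \eqref{eq:noise} and the conclusions of
Lemmas~\ref{lem:lower}--\ref{lem:upper} hold for all $t$. We work on this
event.

\emph{Elimination.} A policy $f\in\F_t$ belongs to $\F_\tau$ for all
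$\tau\le t$, so Lemma~\ref{lem:design} and \eqref{P1} give
$B_t(f)\le20\gamma_t$. Suppose that $f^*\in\F_t$, which is true for $t=1$.
Adding Lemmas~\ref{lem:lower} and~\ref{lem:upper} and using \eqref{P4}, we get,
for all $f\in\F_t$,
\[
  0\le R(f)-R(f^*)
  \le\Rh_t(f)-\Rh_t(f^*)+81\gamma_t+\frac{2L_t}{t\delta_t}
  \le\Rh_t(f)-\Rh_t(f^*)+x_t-2\gamma_t .
\]
Hence $\Rh_t(f^*)\le\inf_{\F_t}\Rh_t+x_t$, that is, $f^*\in\F_{t+1}$. By
induction the display holds for all $t$. If $f\in\F_{t+1}$, then
$\Rh_t(f)-\Rh_t(f^*)\le x_t$, and so $R(f)-R(f^*)\le2(x_t-\gamma_t)$.

\emph{Regret.} As $\gt_\tau\in\F_\tau$, it follows from \eqref{eq:value} that
\[
  \V(f^*)-\V(g_\tau)\le\delta_\tau+2K(x_{\tau-1}-\gamma_{\tau-1})
  \qquad(\tau\ge2),
\]
while $\V(f^*)-\V(g_1)\le1=\delta_1$. These bounds sum to at most
$\sum_{\tau\le t}\delta_\tau+2K\sum_{\tau\le t}(x_\tau-\gamma_\tau)$. Adding
\eqref{eq:noise} gives the stated inequality. By \eqref{eq:x}, its right-hand
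side is $O(t\delta_tL_t^{3/2})$, which yields both rates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The explicit inequality in Theorem~\ref{thm} used only
\eqref{P1}--\eqref{P4} and the fact that $\delta_t$ decreases from
$\delta_1=1$. Take $\gamma_t=C\delta_t+\sqrt{L_t/t}$ with $C\ge2$. Then
\eqref{P1}, \eqref{P2} and \eqref{P4} hold as before. By \eqref{eq:geom},
\eqref{P3} holds once $C^2\ge3c/q$ if $p<1$, and once $C^{p+1}\ge3c\,8^q/q$ if
$p>1$. Finally $x_t=O(\delta_tL_t)$, so the regret is $O(t\delta_tL_t)$.
\end{proof}

\section{Complements on the statement}

Neither result of this section is used in the proof of Theorem~\ref{thm}.

\begin{proposition}[The factor $K$ is needed]\label{prop:K}
For every $K$ there are an instance satisfying Assumption~\ref{ass} and a run
of Algorithm~1, with the tuning of BCL, whose regret is almost surely
$(K+o(1))\sum_{\tau\le t}x_\tau$, while
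$\sqrt t+\sum_{\tau\le t}\delta_\tau=o(\sum_{\tau\le t}x_\tau)$. In particular,
the explicit bound with $2\sum x_\tau$ fails for $K\ge3$.
\end{proposition}

\begin{proof}
Let action $2$ pay $0$ and every other action pay $1$. Let $\F$ consist of the
context-free policies $f^\theta=(1-\theta,\theta,0,\dots,0)$ with
$0\le\theta\le1/2$. Assumption~\ref{ass} holds with $c=1$ and $p=1/2$. Then
$\delta_t=t^{-1/2}$, and $x_t$ is asymptotic to a constant multiple of
$t^{-1/2}(\log t)^{5/4}$.

We have $\Rh_t(f^\theta)=\theta S_t/K$, where
$S_t=t^{-1}\sum_{\tau\le t}\mathbf 1\{A_\tau=2\}/g_\tau(2)$. The summands have
conditional mean $1$ and conditional variance at most $K\sqrt\tau$, so
$S_t\to1$ almost surely by the strong law for martingales. Thus
$\F_t=\{f^\theta:\theta\le\theta_t\}$ with
$\theta_{t+1}=\theta_t\wedge(Kx_t/S_t)$, and $\theta_t\sim Kx_t$.

The choice $\gt_t=f^{\theta_t}$ satisfies \eqref{eq:design}, because
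$g_t(1)\ge1/K$ and $g_t(2)\ge\theta_t/K$. The regret is the number of plays of
action $2$. By L\'evy's conditional Borel--Cantelli lemma, it is almost surely
asymptotic to $\sum_{\tau\le t}g_\tau(2)\sim K\sum_{\tau\le t}x_\tau$.
\end{proof}

The next fact is essentially due to \citet{dudik}. We include a proof in the
style of \citet{kw}.

\begin{proposition}[Step 1 is feasible]\label{prop:feasible}
If $\F$ is convex and compact in the uniform norm, then in every round some
$\gt_t\in\F_t$ satisfies \eqref{eq:design}.
\end{proposition}

\begin{proof}
Each $\F_t$ is nonempty, convex and compact. For $t\ge2$, let $\gt_t$ maximize
$\sum_{\tau<t}\sum_a\log g_t(a,W_\tau)$ over $\F_t$. The derivative toward any
$f\in\F_t$ is nonpositive, so the left side of \eqref{eq:design} is largest at
$f=\gt_t$. The map $z\mapsto z/(\delta_t/K+(1-\delta_t)z)$ is concave and
equals $1$ at $1/K$, so Jensen's inequality gives $\sum_a\gt_t/g_t\le K$ at
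every $w$.
\end{proof}

\end{document}
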